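# Guarantees for Completing Random Matrices of Proportional Rank from Evenly Spread Deterministic Patterns at Any Oversampling Ratio above One

Claude

*Autonomous unpublished manuscript*

In experiments, thresholding algorithms recover an $n_1\times n_2$ matrix of rank $r$ from barely more than its $d=r(n_1+n_2-r)$ degrees of freedom. We prove that this limit can be reached in matrix completion with no randomness in the observed positions. The matrix is a product of two Gaussian factors, and $n_1,n_2,r$ grow proportionally. The pattern is any fixed set with two properties. First, each row and column has more than $r$ observed entries, by a linear margin. Second, up to a small additive error, each rectangle is sampled at least at prescribed row-dependent rates, whose total exceeds $d$ by any fixed factor above one. A polynomial-time thresholding algorithm then converges linearly to the matrix with high probability, and it is stable under small Gaussian noise. Both counting requirements are necessary, up to their margins. For example, the Paley pattern allows recovery at every rank ratio $r/n<1-1/\sqrt2$, and no method succeeds above that ratio.

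## 1. Introduction

Matrix completion asks for a matrix $\overline X\in\mathbb R^{n_1\times n_2}$ of rank $r$, given its entries on a set $\Omega$:

$$\text{find }X\quad\text{s.t.}\quad \operatorname{rank}(X)\le r,\qquad \mathscr P_\Omega(X)=\mathscr P_\Omega(\overline X).\tag{1}$$

The rank-$r$ matrices form a manifold of dimension $d=r(n_1+n_2-r)$. Hence the oversampling ratio $\mathrm{OS}=|\Omega|/d$ must be at least one.

Zhao, Peng, Sun, and Cui [1] introduced the fast band restricted thresholding (FBRT) algorithm. In their experiments it recovers products of Gaussian matrices, of rank proportional to the dimension, with OS close to one. Related observations appear in [2, 3], and Romanov and Gavish [3] conjectured that the dimension count is asymptotically tight for random linear measurements. The theory in [1] does not reach this regime. Moreover, in image inpainting, the application considered there, one usually cannot choose the observed positions at random. A guarantee near $\mathrm{OS}=1$ for a given pattern faces three obstacles.

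(I) Entry sampling has no restricted isometry property, and the proof cannot afford to lose any constant factor.

(II) The thresholding function must let through no more noise than a projection onto $d$ dimensions, at every noise level.

(III) A fixed pattern supplies no fresh samples, and concentration over the choice of $\Omega$ is unavailable.

Two lines of earlier work are closest to this paper. For *random* patterns, $O(\mu nr\log n)$ entries suffice for each $\mu$-incoherent $n\times n$ matrix, by convex [4, 6] or nonconvex [5] methods. This is optimal in the worst case, but it exceeds $n^2$ when $r$ is proportional to $n$.

For *deterministic* patterns, Bhojanapalli and Jain [7] proved exact recovery of strongly incoherent matrices from expanders with order $nr^2$ edges. Chatterjee [8] characterized the dense patterns that permit approximate recovery at low rank. The criteria of [9, 10] concern generic identifiability and give no efficient algorithm. Special patterns, such as $r$ full rows and $r$ full columns, attain $\mathrm{OS}=1$ by elimination. We know of no earlier result that reaches this limit for all quasirandom patterns, even for identifiability.

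We obtain such a result for Gaussian factors of proportional rank. The hypothesis on $\Omega$ consists only of lower bounds on counts. It covers quasirandom patterns, unequal row sampling rates, and arbitrary additional observations. A main step is a smallest singular value bound for Gaussian matrices acting on products of subspaces (Lemma A.9). It loses neither a logarithm nor a constant in the threshold, and it replaces the randomness of the pattern.

Several ideas are borrowed. Reweighting a pattern toward a uniform one was used in [11]. Divergence-free updates come from orthogonal message passing [12, 13]. Our thresholding function is related to optimal shrinkage [14] and free Fisher information [15]. The graph expansion is in the spirit of [16], and the passage to fixed patterns uses subgraph counting [17]. Splitting a random operator into raising and lowering parts is familiar in free probability [18], and lower spectral bounds with operator coefficients go back to [19].

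Section 2 fixes the model, and Section 3 gives the algorithm. Section 4 states the guarantees, Section 5 gives examples, and Section 6 concludes. The proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Notations

We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. Division of matrices is entrywise. The map $\mathscr P_\Omega$ sets the entries outside $\Omega$ to zero, and $\mathscr H_r$ is the best rank-$r$ approximation. The tangent space of the rank-$r$ manifold at $X$ is $T_X$, and $T=T_{\overline X}$.

Fix positive constants $\alpha_1,\dots,\alpha_K,\beta,\rho$. Put $\alpha=\sum_k\alpha_k$ and assume $\rho<\min(\alpha,\beta)$. As $n\to\infty$, the rows are divided into $K$ known groups of sizes $\alpha_kn+o(n)$, while $n_2=\beta n+o(n)$ and $r=\rho n+o(n)$. Let $\Pi_k$ be the coordinate projection onto group $k$. Up to scaling, the original matrix is the one used in the experiments of [1]:

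$$\overline X=LR,\qquad L\in\mathbb R^{n_1\times r},\quad R\in\mathbb R^{r\times n_2},\tag{2}$$

where all entries of $L$ and $R$ are independent $N(0,1/n)$. The pattern $\Omega$ does not depend on $\overline X$. The data are $b=\mathscr P_\Omega(\overline X)+e$, with noise $e$ supported on $\Omega$.

"With high probability" (w.h.p.) means with probability tending to one, uniformly over the patterns considered. The positive constants $c,C$ do not depend on $n$ or $\Omega$.

**Definition 1.** Rates $p_1,\dots,p_K\in(0,1]$ are *admissible* if

$$\beta p_k>\rho\quad\text{for all }k,\qquad \beta\sum_k\alpha_kp_k>\rho(\alpha+\beta-\rho).\tag{3}$$

Let $\mathbf p$ be the $n_1\times n_2$ matrix that equals $p_k$ on the rows of group $k$.

Thus sampling at these rates would give more than $r$ entries in each row and more than $d$ in total.

**Definition 2.** A pattern $\Omega$ is *$(\varepsilon,\delta)$-spread* for these rates if

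(I) each row and each column contains at least $r+\varepsilon n$ elements of $\Omega$;

(II) for all sets $I$ of rows and $J$ of columns,

$$|\Omega\cap(I\times J)|\ge\sum_{i\in I,\,j\in J}\mathbf p_{ij}-\delta n^2.\tag{4}$$

Condition (4) holds, for instance, if $\|1_\Omega-\mathbf p\|\le\delta n^2/\sqrt{n_1n_2}$. Lowering the rates slightly preserves both definitions, so we assume $p_k<1$.

### 2.2. Some Useful Results

We use the following standard facts.

**(F1)** [21, 22] The singular values of an $m_1\times m_2$ standard Gaussian matrix, $m_1\ge m_2$, lie within $\sqrt{m_2}+t$ of $\sqrt{m_1}$ with probability at least $1-2e^{-t^2/2}$. A matrix with $O(n)$ rows and columns and independent, centered, uniformly subgaussian entries has norm $O(\sqrt n)$ w.h.p.

**(F2)** [22] For independent standard Gaussian vectors $g,h$,

$$\mathbb P(|g^TAh|>t)\le2\exp\big(-c\min\{t^2/\|A\|_F^2,\ t/\|A\|\}\big),$$

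$$\mathbb P(\|Ah\|>\|A\|_F+t)\le e^{-t^2/(2\|A\|^2)}.$$

**(F3)** [23] Applying a real Lipschitz function that vanishes at zero to the singular values of a matrix is Lipschitz in $\|\cdot\|_F$, with the same constant.

The next statement is the usual dimension count.

**Theorem 1.** *If $|\Omega|<d$, or if some row or column contains fewer than $r$ elements of $\Omega$, then every measurable decoder recovers the matrix (2) from $\mathscr P_\Omega(\overline X)$ with probability zero.*

## 3. Thresholding Algorithm for Deterministic Patterns

The algorithm first thins $\Omega$ to a 0/1 matrix $\omega\le1_\Omega$ that is close to $\mathbf p$ in operator norm. It then runs a thresholding iteration.

A *schedule* is a finite list of pairs $(k_t,h_t)$. Here $k_t$ is a row group, and $h_t(W)$ is a matrix polynomial in $W,W^T,\Pi_1,\dots,\Pi_K$ with the shape of $W$. The iteration starts from $W=\omega\circ b/\mathbf p$. Step $t$ changes only the rows of group $k=k_t$:

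$$\Pi_kW\ \leftarrow\ \Pi_k\big[h_t(W)+p_k^{-1}\,\omega\circ(b-h_t(W))\big].\tag{5}$$

This gives a small relative error in the Frobenius norm. To obtain a small error in the operator norm, we predict each block of the matrix from the data outside it.

Split each row group into $\ell$ nearly equal parts, and let a *row block* consist of one part from each group. Split the columns into $\ell$ nearly equal *column blocks*. For a matrix with singular value decomposition $A=\sum\sigma_iu_iv_i^T$, define

$$A^\ddagger=\sum_i\frac{\sigma_i}{\max(\sigma_i,c_0)^2}\,v_iu_i^T,\qquad \operatorname{clip}_\mu(A)=\sum_i\min(\sigma_i,\mu)\,u_iv_i^T.$$

**Algorithm 1.**

*Input:* $\Omega$, $b$, $r$, the row groups, and their rates.

1. Compute $\omega$ by the procedure of Lemma A.1.
2. For each row block $I$ and column block $J$, run (5) on the submatrix $I^c\times J^c$. Apply $\operatorname{clip}_{C_0}$ to the result and call it $\widetilde X$.
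3. For $i\in I$, let $S_i\subset J^c$ be the observed columns of row $i$. For $j\in J$, let $S^j\subset I^c$ be the observed rows of column $j$. Put
$$H_{ij}=b_{i,S_i}\,(\widetilde X_{\cdot,S_i})^\ddagger\,\widetilde X\,(\widetilde X_{S^j,\cdot})^\ddagger\,b_{S^j,j}.\tag{6}$$
After treating all blocks, set $\widehat X=H+\omega\circ(b-H)/\mathbf p$.
4. Set $X^{(0)}=\mathscr H_r(\widehat X)$ and repeat
$$W^{(m+1)}=\widehat X+\operatorname{clip}_\mu\big(X^{(m)}+b-\mathscr P_\Omega X^{(m)}-\widehat X\big),\qquad X^{(m+1)}=\mathscr H_r(W^{(m+1)}).$$

The schedule and the constants $\ell,c_0,C_0,\mu$ depend only on the fixed parameters and $\varepsilon$. They are chosen in the Appendix.

*Remark 1.* The polynomials are built from one thresholding function. Suppose an $m_1\times m_2$ matrix of rank $s$ is observed in white noise of variance $1/n$. Let $\nu$ put mass $1/n$ at each squared singular value, and let $\tau=2(m_1+m_2-2s)/n$. Before smoothing, and for $m_1\le m_2$, the function is

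$$h(\sigma)=\begin{cases}\sigma-2\sigma\displaystyle\int_{x<\tau}\frac{d\nu(x)}{\sigma^2-x},&\sigma^2>\tau,\\[3mm] 2\sigma\displaystyle\int_{x>\tau}\frac{d\nu(x)}{x-\sigma^2},&\sigma^2<\tau.\end{cases}\tag{7}$$

Unlike the band restricted functions of [1], it does not vanish below its threshold.

*Remark 2.* Counting a singular value decomposition as $O(n^3)$ arithmetic operations, Steps 1–3 cost $O(n^4)$. Each iteration of Step 4 costs $O(n^3)$. Only Step 1 is randomized, and it can be omitted if $\|1_\Omega-\mathbf p\|=o(n)$.

## 4. Analysis of the Algorithm

Throughout this section, fix the parameters of Section 2.1, admissible rates, and $\varepsilon>0$. All constants depend only on these.

**Theorem 2.** *There are $\delta>0$, $\theta\in(0,1)$, and a choice of schedule and constants in Algorithm 1 with the following property. For every $(\varepsilon,\delta)$-spread pattern $\Omega$, if $\overline X$ is drawn from (2) and $e=0$, then w.h.p.*

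$$\|X^{(m)}-\overline X\|_F\le\theta^m\|\overline X\|_F\qquad\text{for all }m\ge0.\tag{8}$$

*Remark 3.* Suppose $\|1_\Omega-\mathbf p\|=o(n)$. If either inequality in (3) is strictly reversed, then Theorem 1 rules out recovery. If both hold, along with Definition 2(I), then Theorem 2 gives recovery in polynomial time. For these patterns, the computational and information-theoretic thresholds therefore coincide.

The same algorithm tolerates noise at a constant signal-to-noise ratio, without being told the noise level.

**Theorem 3.** *The choices in Theorem 2 can be made so that the following also holds for some $\varsigma,C>0$. Suppose the entries of $e$ on $\Omega$ are independent centered Gaussians, independent of $\overline X$, with variances at most $\varsigma^2/n$. Then w.h.p.*

$$\|X^{(m)}-\overline X\|_F\le\theta^m\|\overline X\|_F+C\|e\|_F\qquad\text{for all }m\ge0.\tag{9}$$

Both results use the following substitute for the restricted isometry property.

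**Theorem 4.** *There are $\delta,c>0$ such that, for every $(\varepsilon,\delta)$-spread pattern, w.h.p. over (2),*

$$\|\mathscr P_\Omega M\|_F\ge c\|M\|_F\qquad\text{for all }M\in T.\tag{10}$$

*Remark 4.* Injectivity on the tangent space is a Zariski-open condition. Hence, for large $n$, every such pattern determines a *generic* rank-$r$ matrix up to finitely many completions. This consequence involves no probability.

Theorem 4 also applies to the FBRT iteration of [1]. That iteration forms $W=X+\mathscr P_{T_X}\mathscr P_\Omega(\overline X-X)$ and applies a band restricted function $h_\tau$ to its singular values, with $\tau=\sigma_{r+1}(W)$. Such a function vanishes on $[0,\tau]$ and satisfies $u-\tau\le h_\tau(u)\le u$ for $u>\tau$.

**Corollary 1.** *Under the assumptions of Theorem 4, w.h.p. noise-free FBRT with any band restricted function converges linearly to $\overline X$ from every rank-$r$ matrix within Frobenius distance $c/\sqrt r$ of $\overline X$.*

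In the setting of Theorem 2, FBRT can thus take over after $O(\log n)$ iterations of Step 4.

## 5. Examples

Here the matrices are $n\times n$. No new simulations are reported.

### 5.1. An Explicit Pattern

Let $n\equiv1\pmod4$ be prime, and observe $(i,j)$ when $i-j$ is a nonzero square modulo $n$. This Paley pattern has degree $(n-1)/2$ and satisfies $\|1_\Omega-\mathbf p\|\le(1+\sqrt n)/2$ with rate $1/2$. Its recovery threshold is therefore $\rho=1-1/\sqrt2$. Below that threshold, the guarantee survives any fixed addition of entries. It also survives any fixed deletion of $o(n^2)$ entries that respects Definition 2(I).

For a constant rate $p$, the threshold is $1-\sqrt{1-p}$. Table 1 compares it with the experiments of [1].

**Table 1.** The asymptotic threshold evaluated at $n=300$, and the largest rank recovered in all trials by FBRT-firm in [1, Table 2].

| Sampling ratio | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
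|---|---|---|---|---|---|
| Threshold | 15.4 | 49.0 | 87.9 | 135.7 | 205.1 |
| Reported in [1] | 11 | 44 | 81 | 128 | 197 |

### 5.2. Unequal Rates

Suppose half of the rows are sampled at rate $0.5$ and half at rate $0.9$. Then (3) holds for $\rho<1-\sqrt{0.3}\approx0.452$. Thinning all rows to the common rate $0.5$ would reach only $0.293$.

Some condition such as (4) is needed in addition to counting. Two fully observed diagonal blocks of size $n/2$ have essentially the Paley degrees, yet they do not determine even a generic rank-one matrix.

## 6. Conclusions

For Gaussian factors of proportional rank, evenly spread deterministic patterns allow exact and stable completion at every oversampling ratio above one. The constant $\delta$ and the degrees of the polynomials are not explicit, so Algorithm 1 is not proposed as a practical replacement for FBRT. We have not treated sublinear rank or rates that vary with both row and column. Global convergence of FBRT itself in this regime is also not proved here.

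## Appendix

### A.1. Thinning the Pattern

**Lemma A.1.** *For every $\lambda>0$ there is $\delta>0$ such that, under (4), a randomized procedure using $O(n^3)$ operations finds a 0/1 matrix $\omega\le1_\Omega$ with $\|\omega-\mathbf p\|\le\lambda n$ w.h.p.*

*Proof.* For $0\le w\le1_\Omega$, put $A=w-\mathbf p$ and

$$\Gamma=\frac{AA^TA}{n_1n_2},\qquad F(w)=\frac{\langle\Gamma,A\rangle}{n_1n_2}\ge\frac{\|A\|^4}{(n_1n_2)^2}.$$

Let $w'$ be the indicator of $\Omega\cap\{\Gamma<0\}$. With $\Gamma_-$ the entrywise negative part,

$$\langle\Gamma,w'-\mathbf p\rangle\le-\langle\Gamma_-,1_\Omega-\mathbf p\rangle.$$

The matrix $\Gamma$ is the average over $(i',j')$ of the rank-one matrices $(A_{ij'}A_{i'j'}A_{i'j})_{ij}$, whose factors are bounded by one. Sample $t$ of them and round their factors to multiples of $1/t$. This shows that $\Gamma$ is within mean absolute error $3/\sqrt t$ of a matrix that is bounded by one and constant on the cells of a partition into $C_t$ rectangles. The same then holds for $\Gamma_-$, with nonnegative values. Applying (4) to each rectangle gives

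$$\langle\Gamma,w'-\mathbf p\rangle\le\zeta n_1n_2,\qquad\zeta=3/\sqrt t+CC_t\delta.$$

Expanding the quartic $F$, we obtain for $0<s<1/4$

$$F(w+s(w'-w))\le(1-4s)F(w)+4s\zeta+Cs^2.$$

Starting from $w=0$, a number of such steps depending only on $s$ gives $F(w)\le\zeta+Cs$. Choose $s$, $t$, and then $\delta$ so that $\|w-\mathbf p\|\le\lambda n/2$. Finally, draw independent $\omega_{ij}\sim\operatorname{Bernoulli}(w_{ij})$ and use (F1). ∎

### A.2. The Thresholding Function

**Lemma A.2.** *Let $Y=A+N$ be $m_1\times m_2$, where $N$ has independent $N(0,1/n)$ entries and $A$ is independent of $N$, of rank at most $s$. Suppose $(m_i-s)/n\to a_i>0$. Suppose also that $n^{-1}\operatorname{tr}(YY^T)^l\to\int x^l\,d\nu$ in $L^2$ for all $l\ge0$, where $\nu$ is a finite, compactly supported measure. For every $\zeta>0$ there is a polynomial $\phi$ such that $f=\phi(YY^T)Y$ satisfies*

$$\lim n^{-1}\mathbb E\big[2\langle N,f\rangle-\|f\|_F^2\big]\ge a_1a_2-\zeta.\tag{A.1}$$

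*Proof.* The divergence of $Y\mapsto(YY^T)^lY$ is

$$\sum_{j=0}^l\operatorname{tr}(YY^T)^j\operatorname{tr}(Y^TY)^{l-j}+l\operatorname{tr}(YY^T)^l.$$

Put $a=a_2-a_1$. By Gaussian integration by parts, the limit in (A.1) equals

$$J_\nu(\phi)=2a\int\phi\,d\nu+2\iint\frac{x\phi(x)-y\phi(y)}{x-y}\,d\nu(x)\,d\nu(y)-\int x\phi^2\,d\nu.$$

This functional is continuous in the $C^1$ norm, so it suffices to find a $C^1$ function $\phi$.

For Lebesgue-almost every $\tau>0$ there is $C$ with $\nu([\tau-t,\tau+t])\le Ct$ for all $t>0$. Fix such a $\tau$ and a small $t$. Let $\nu_-$ and $\nu_+$ be the restrictions of $\nu$ to $[0,\tau-t]$ and $[\tau+t,\infty)$. Put $g_\pm(x)=\int(x-y)^{-1}d\nu_\pm(y)$, and set

$$\phi=1+2g_+\ \text{ on }[0,\tau-t],\qquad\phi=2g_-\ \text{ on }[\tau+t,\infty).$$

We first evaluate $J_{\nu_-+\nu_+}(\phi)$. Let $m$ be the mass of $\nu_-$, and put $U=\int xg_+^2\,d\nu_-+\int xg_-^2\,d\nu_+$.

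* The first term is $2am$, because $\int g_+\,d\nu_-=-\int g_-\,d\nu_+$.
* The divided difference of $x/(x-z)$ at $x,y$ is $-z/((x-z)(y-z))$. Hence pairs on the same side of $\tau$ contribute $2m^2-4U$.
* Pairs on opposite sides contribute $4\int x\phi g_+\,d\nu_-+4\int x\phi g_-\,d\nu_+$. Together with the last term of $J$, this gives $4U-\int x\,d\nu_-$.

Therefore

$$J_{\nu_-+\nu_+}(\phi)=2m(m+a)-\int x\,d\nu_-.\tag{A.2}$$

By the choice of $\tau$, we can extend $\phi$ to a $C^1$ function with $|\phi|\le C\log(1/t)$ and $|\phi'|\le Ct^{-1}\log(1/t)$. For $|x-\tau|<t$, the divided difference in $J$ is then at most $C\log(1/t)/\max(t,|y-\tau|)$ in absolute value. So the omitted interval changes $J$ by $O(t\log^2(1/t))$. Letting $t\to0$, we obtain

$$\sup_\phi J_\nu(\phi)\ge2m(m+a)-\tau m+\int(\tau-x)_+\,d\nu,\qquad m=\nu([0,\tau]).\tag{A.3}$$

Now condition on $A$, and rotate so that its last $m_2-s$ columns vanish. Project $Y$ orthogonally to the span of its first $s$ columns. The result has expected squared norm $(m_1-s)(m_2-s)/n$, and it differs from $Y$ by a matrix of rank at most $s$. By the Eckart–Young theorem, this quantity bounds the expected sum of the $m_1-s$ smallest eigenvalues of $YY^T$. Hence

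$$\int(\tau-x)_+\,d\nu\ge\tau a_1-a_1a_2.$$

With $z=m-a_1$, the right side of (A.3) is at least

$$a_1a_2+\big(2(a_1+a_2)-\tau\big)z+2z^2.$$

Let $\tau\to2(a_1+a_2)$. ∎

### A.3. Accuracy in the Frobenius Norm

Give each index a *type*: one of the $K$ row groups, column, or inner (an index of the middle dimension in $LR$). Write $\alpha(x)$ for the limiting size of the type of $x$, divided by $n$.

Let $\xi_{xy}=\xi_{yx}$ denote the entries of $\sqrt nL$, $\sqrt nR$, and $\sqrt nN$. Here $N$ is an independent $n_1\times n_2$ matrix with independent $N(0,1/n)$ entries. A *path polynomial* is a sum of boundedly many matrices

$$M_{xy}=n^{-l/2}\sum_{x=x_0,x_1,\dots,x_l=y}\Phi(x_0,\dots,x_l)\,\xi_{x_0x_1}\cdots\xi_{x_{l-1}x_l}.\tag{A.4}$$

Each $x_i$ ranges over a prescribed type, $l$ is bounded, and the kernel $\Phi$ is uniformly bounded and independent of $\xi$. This class is closed under products, transposition, and entrywise multiplication by $\omega$. It contains all iterates of (5).

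**Lemma A.3.** *Let $M$ be a square path polynomial with deterministic kernels. Then $n^{-1}\operatorname{tr}M$ has mean $O(1)$ and variance $O(1/n)$. Suppose each kernel is a fixed constant times a product of entries of a 0/1 matrix $\omega$ at prescribed pairs of path positions. Then the mean is*

$$\Lambda+O(\|\omega-\mathbf p\|/n)+o(1),$$

*where $\Lambda$ does not depend on $\omega$ or $n$.*

*Proof.* Apply Wick's formula. Pairing the $2j$ edges of a closed path produces a connected graph with at most $j$ edges. Thus there are at most $j+1$ free indices, against the normalization $n^{-j-1}$. This bounds the mean.

In the variance, only pairings that connect the two paths remain. If they have $2j$ edges in total, there are again at most $j+1$ free indices, against $n^{-j-2}$.

For the last claim, use $\omega_{xy}^2=\omega_{xy}$, so that each pair of free indices carries at most one factor $\omega$. Replace these factors by $\mathbf p$ one at a time. With the other indices fixed, each replacement changes the sum over the two indices concerned by $u^T(\omega-\mathbf p)v$, where $u,v$ have bounded entries. This is $O(n\|\omega-\mathbf p\|)$. After all replacements, the normalized sum converges. ∎

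We next analyze (5) for an auxiliary random mask with independent entries $\omega_{ij}\sim\operatorname{Bernoulli}(\mathbf p_{ij})$. Put

$$B_{ij}=\frac{\omega_{ij}-\mathbf p_{ij}}{\sqrt{\mathbf p_{ij}(1-\mathbf p_{ij})}},\qquad|M|_s=\big(n^{-1}\mathbb E\operatorname{tr}(M^TM)^{s/2}\big)^{1/s}.$$

For path polynomials, write $M\simeq M'$ if $|M-M'|_2\to0$. All the norms $|M|_s$ are bounded by Lemma A.3, and Hölder's inequality gives

$$|MM'|_2\le|M|_2^{1/2}|M|_6^{1/2}|M'|_6.$$

Hence $\simeq$ is preserved by matrix products. It is also preserved by entrywise multiplication by $B$.

We define *letters* and *words* recursively. Both are graphs with typed vertices, an initial root, and a terminal root.

* A word is a chain of letters, with the terminal root of each glued to an initial root of the same type in the next.
* A single edge joining an inner vertex to a row or column vertex, in either direction, is a letter.
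* If a word $w$ has at least two letters, one row root, and one column root, then joining its roots by an edge gives a letter $[w]$.

Let $a^*$ denote the letter $a$ with its roots exchanged. Each letter is a single edge or is 2-connected, so the letters of a word are its blocks in the sense of graph theory. By induction, distinct words are nonisomorphic as rooted typed graphs, and they have no nontrivial automorphisms.

Let edges at inner vertices carry the variables $\xi$, and let row–column edges carry $B$. Define

$$D_w(x,y)=n^{-(|V(w)|-1)/2}\sum_\varphi\ \prod_{e\in E(w)}(\text{variable carried by }\varphi(e)).$$

The sum is over injective, type-preserving labelings that send the roots to $x,y$. The empty word gives the identity on its type. The Gaussian edges of a word form a path through all its vertices, so $D_w$ is a path polynomial. Directly from the definition and independence,

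$$B\circ D_w=D_{[w]},\qquad n^{-1}\mathbb E\langle D_w,D_{w'}\rangle\to1_{\{w=w'\}}\prod_{x\in V(w)}\alpha(x),\tag{A.5}$$

where the first identity holds whenever $[w]$ is defined.

**Lemma A.4.** *Let $aw$ be a word with first letter $a$. Let $\chi(a)$ be the product of $\alpha(x)$ over the vertices of $a$ other than its initial root. Then*

$$D_aD_w\simeq\begin{cases}D_{aw}+\chi(a)D_{w'},&w=a^*w',\\D_{aw},&w\text{ does not begin with }a^*.\end{cases}\tag{A.6}$$

*Proof.* Assume $w$ is nonempty. Call the initial root of $a$, the common root, and the terminal root of $w$ respectively $x,z,y$. Split the product according to which vertices of $a$ and $w$ receive the same label. Let $S\ni z$ be the set of shared vertices, with $|S|=j+1$. The case $j=0$ gives $D_{aw}$.

Suppose $j\ge1$. On each doubled edge, write the squared variable as $1$ plus a centered variable, and expand. In a given term, call a vertex *free* if it is neither $x$ nor $y$ and all its edges have been replaced by $1$. The set $U$ of free vertices lies in $S$.

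In the second moment of this term, two labelings contribute only if they agree at $x,y$ and their remaining edges have the same image. Given the first labeling, the second therefore has $O(n^{|U|})$ choices. The glued graph has $|V(a)|+|V(w)|-1-j$ vertices, so the expected squared Frobenius norm of the term is $O(n^{1-j+|U|})$. The term is negligible unless $|U|\ge j$.

In that case $U$ is nonempty, all its neighbors lie in $S$, and $|S\setminus U|\le1$. The graph $a$ is connected and remains so after deleting any vertex. Hence $S=V(a)$ and $S\setminus U=\{x\}$.

Every edge of $a$ is then an edge of $w$, and this copy of $a$ meets the rest of $w$ only at $x$. It is a block containing $z$, so it is the first letter of $w$. The other root of that letter is $y$ or a cut vertex of $w$. It is not free, so it equals $x$. Thus $w=a^*w'$, and the identification is unique. Summing over the labels of $U$ gives $(\chi(a)+o(1))D_{w'}$. ∎

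**Lemma A.5.** *Suppose the rates are admissible. For every $\zeta>0$ there are a schedule and $\lambda,\varsigma>0$ with the following property. For every fixed 0/1 matrix $\omega\le 1_\Omega$ with $\|\omega-\mathbf p\|\le\lambda n$, and noise as in Theorem 3, iteration (5) on the whole matrix returns $W$ with $\|W-\overline X\|_F\le\zeta\sqrt n$ w.h.p.*

*Proof.* In Steps 1–3, the mask is random and $e=0$.

*Step 1: the effect of one update.* Consider a finite sum $Z=\sum c_aD_a$ over letters from a row to a column. Call it a *noise of variance* $v=(v_1,\dots,v_K)$ if $|\Pi_kZ|_2^2\to\alpha_k\beta v_k$ for all $k$. Call $v$ *reachable* if some schedule gives $W\simeq\overline X+Z$ for such a noise. Since $\overline X$ is a sum of two-letter words, (A.5) shows that the initial $W$ has this form.

We compare $\overline X+Z$ with the Gaussian model

$$Y_v=\overline X+\sum_k\sqrt{v_k}\,\Pi_kN.$$

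The orthogonality in (A.5) and Lemma A.4 also hold, with the same proofs, when the bracketed letters are replaced by single row–column edges carrying $\sqrt nN$.

Expand $h(\overline X+Z)$ by (A.6), treating each $Z_k=\Pi_kZ$ as one symbol and substituting its letters multilinearly into words. The only contraction constants involving $Z_k$ are

$$\sum c_a^2\chi(a)=\beta v_k,\qquad\sum c_a^2\chi(a^*)=\alpha_kv_k,$$

where the sums run over its letters. These are the constants for $\sqrt{v_k}\Pi_kN$. Hence $h(\overline X+Z)$ and $h(Y_v)$ have the same coefficients as combinations of words in the symbols. By (A.5), these words also have the same limiting inner products.

Suppose $v_k>0$ and

$$n^{-1}\mathbb E\langle\Pi_kN,\ h(Y_v)-\overline X\rangle\to0.\tag{A.7}$$

Then the one-symbol word $Z_k$ has coefficient zero. It is the only one-symbol word from group $k$ to the columns. So, up to $\simeq$, the matrix $\Pi_k(\overline X-h(W))$ is a combination of words with at least two letters.

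After (5), the error on group $k$ is

$$\sqrt{(1-p_k)/p_k}\;B\circ\Pi_k(\overline X-h(W)).$$

By (A.5), this is again a noise. The other variances are unchanged, and $v_k$ becomes

$$v_k^+=\frac{1-p_k}{p_k}\cdot\frac{\lim|\Pi_k(h(Y_v)-\overline X)|_2^2}{\alpha_k\beta}.\tag{A.8}$$

For a matrix polynomial $f$, define

$$\mathfrak d_k(v)=\frac{\lim n^{-1}\mathbb E\langle\Pi_kN,f(Y_v)\rangle}{\alpha_k\beta},\qquad\mathfrak n_k(v)=\frac{\lim|\Pi_kf(Y_v)|_2^2}{\alpha_k\beta}.$$

Both are continuous on $[0,\infty)^K$. Suppose

$$2\mathfrak d_k-\mathfrak n_k>1-p_k.\tag{A.9}$$

Then $\mathfrak d_k^2/\mathfrak n_k>1-p_k$. The polynomial $h(Y)=Y-\sqrt{v_k}\,f(Y)/\mathfrak d_k$ satisfies (A.7), and (A.8) gives

$$v_k^+=\frac{1-p_k}{p_k}\Big(\frac{\mathfrak n_k}{\mathfrak d_k^2}-1\Big)v_k<v_k.\tag{A.10}$$

*Step 2: some group can always be improved.* Fix $v\ne0$. We find $f$ and a group $k$ with $v_k>0$ for which (A.9) holds.

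Let $S$ be the set of rows with zero variance, and let $Q'$ project onto $\ker(L_SR)$. Let $Y'$ consist of the other rows of $Y_vQ'$, each divided by its $\sqrt{v_k}$. In an orthonormal basis of the range of $Q'$, this is an

$$(n_1-|S|)\times(n_2-\min(r,|S|))$$

matrix. It is white noise of variance $1/n$ plus an independent matrix of rank at most $(r-|S|)_+$. With $\alpha'=\sum_{v_k>0}\alpha_k$, its parameters in Lemma A.2 are

$$a_1=\min(\alpha-\rho,\alpha'),\qquad a_2=\beta-\rho.$$

The rows $S$ of $Y_v$ equal $L_SR$. By (F1) and interlacing, for each $\zeta'>0$ at most $\zeta'n$ of their nonzero singular values lie below some $c(\zeta')>0$, except with exponentially small probability. Hence the polynomials

$$\big(I-(Y_v)_S^T(Y_v)_S/C\big)^l$$

approximate $Q'$ in every norm $|\cdot|_s$, as $n\to\infty$ and then $l\to\infty$. Together with Lemma A.3 and (F1), this verifies the moment hypothesis of Lemma A.2 for $Y'$.

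Take $\phi(Y'Y'^T)Y'$ from that lemma, and replace $Q'$ by a sufficiently accurate polynomial. For any $\zeta'>0$, we obtain a polynomial $f$ in $Y_v$, its transpose, and the $\Pi_k$, such that

$$\sum_{v_k>0}\alpha_k\beta\,(2\mathfrak d_k-\mathfrak n_k)\ge\min(\alpha-\rho,\alpha')(\beta-\rho)-\zeta'.$$

The two inequalities in (3) show that $\sum_{v_k>0}\alpha_k\beta(1-p_k)$ is strictly below both $\alpha'(\beta-\rho)$ and $(\alpha-\rho)(\beta-\rho)$. For small $\zeta'$, some group therefore satisfies (A.9).

*Step 3: arbitrarily small variances are reachable.* Otherwise, take reachable vectors along which $\sum_kv_k$ tends to its positive infimum, and let $v^*$ be a limit point. Choose $f$ and $k$ for $v^*$ by Step 2. By continuity, (A.10) decreases $v_k$ by a fixed positive amount for every reachable $v$ near $v^*$. This contradicts the definition of the infimum. Hence we can fix a schedule with $\lim|W-\overline X|_2^2\le\zeta^2/4$.

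*Step 4: fixed masks and noise.* Apply Lemma A.3 to $(W-\overline X)^T(W-\overline X)$. The random mask has $\mathbb E\|\omega-\mathbf p\|=o(n)$, so $\Lambda\le\zeta^2/4$.

For a fixed mask, the mean of $n^{-1}\|W-\overline X\|_F^2$ is therefore at most $\zeta^2/4+O(\lambda)+o(1)$. The noise $e$ can be written as the entrywise product of $N$ with a matrix bounded by $\varsigma$. It adds paths with kernels $O(\varsigma)$, and so changes the mean by $O(\varsigma)$. Choose $\lambda,\varsigma$ small and use the variance bound. ∎

### A.4. Accuracy in the Operator Norm

**Lemma A.6.** *Let $g_i,h_j$ be $O(n)$ independent $N(0,I/n)$ vectors. Let $F_i,F'_j,B$ be deterministic matrices such that, for a small constant $\zeta$,*

$$\|F_i\|,\ \|F'_j\|,\ |B_{ij}|\le C_1,\qquad\|F_i^TF'_j\|_F\le\zeta\sqrt n,\qquad\|B\|\le\zeta n.$$

*Then the matrix $\Delta_{ij}=B_{ij}\langle F_ig_i,F'_jh_j\rangle$ satisfies $\|\Delta\|\le C\zeta^{1/5}$ w.h.p., where $C$ does not depend on $\zeta$.*

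*Proof.* Put $s=\sqrt\zeta$. Every unit vector is the sum of two vectors of norm at most one: a *sparse* one, with at most $sn$ nonzero entries, and a *flat* one, with entries at most $(sn)^{-1/2}$ in absolute value.

For a fixed unit vector $y$, put $z_i(y)=\sum_jy_jB_{ij}F_i^TF'_jh_j$. Its covariance has trace at most $C\zeta^2$ and norm at most $C/n$. Taking a $1/2$-net on each possible support gives a net of sparse vectors of size $\exp(Cs\log(1/s)n)$. By (F2), w.h.p. for all $i$ and all $y$ in this net,

$$\|z_i(y)\|\le t:=C\big(\zeta+\sqrt{s\log(1/s)}\big).$$

Given the $h_j$, the coordinates $(\Delta y)_i=\langle g_i,z_i(y)\rangle$ are independent Gaussians of variance at most $t^2/n$. A second union bound gives $\|\Delta y\|\le Ct$ on the net, and hence for all sparse $y$. The same argument applies to $\Delta^T$.

For flat $x,y$, the quantity $x^T\Delta y$ is a bilinear form in standard Gaussians with matrix

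$$n^{-1}\operatorname{diag}(F_i^T)\,\big[(x_iB_{ij}y_j)_{ij}\otimes I\big]\operatorname{diag}(F'_j).$$

This matrix has Frobenius norm at most $C\zeta/\sqrt n$ and operator norm at most $C\zeta/(sn)$. The flat vectors form a symmetric convex body, which has a $1/4$-net of size $e^{Cn}$ in its own norm. So (F2) gives $|x^T\Delta y|\le C\zeta/s$ for all flat $x,y$, w.h.p. Adding the bounds proves the lemma. ∎

**Lemma A.7.** *For every $\mu>0$, the schedule and the constants $\ell,c_0,C_0,\delta,\varsigma$ can be chosen so that, under the assumptions of Theorem 3, $\|\widehat X-\overline X\|\le\mu$ w.h.p.*

*Proof.* Fix $\ell$ so large that each block has at most $\varepsilon n/2$ indices, and so that (3) and $\rho<\min(\alpha,\beta)$ remain true after removing one row block and one column block. Condition on $\omega$, with $\|\omega-\mathbf p\|\le\lambda n$. Fix blocks $I,J$, and write $X'=L'R'$ for the submatrix of $\overline X$ on $I^c\times J^c$.

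Every $S_i$ and $S^j$ has at least $r+\varepsilon n/2$ elements. By (F1), w.h.p. all singular values of $L',R',R_{S_i},L_{S^j}$ lie in a fixed interval $[c,C]$. Take $c_0=c^2$ and $C_0=C^2$. Then $\ddagger$ acts as the pseudoinverse on $X'_{\cdot,S_i}$ and $X'_{S^j,\cdot}$, so

$$R_{S_i}(X'_{\cdot,S_i})^\ddagger\,X'\,(X'_{S^j,\cdot})^\ddagger L_{S^j}=I_r.\tag{A.11}$$

Clipping is the Frobenius projection onto an operator-norm ball. Lemma A.5, applied to the submatrix, therefore gives $\|\widetilde X-X'\|_F\le\zeta\sqrt n$ w.h.p., for any prescribed $\zeta$. By (F3), replacing $X'$ by $\widetilde X$ changes the left side of (A.11) by at most $C\zeta\sqrt n$ in Frobenius norm. All factors have bounded operator norm, and these bounds do not depend on $\zeta$.

Condition on $L',R'$ and the noise in $I^c\times J^c$. These determine $\widetilde X$. Let $g_i$ consist of row $i$ of $L$ and the entries of $N$ that generate the noise on $\{i\}\times S_i$. Define $h_j$ similarly from column $j$. These vectors remain independent $N(0,I/n)$.

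Both $H_{ij}$ and $\overline X_{ij}$ are inner products of a bounded linear image of $g_i$, depending only on $i$, with one of $h_j$, depending only on $j$. Stacking the two representations gives

$$\overline X_{ij}-H_{ij}=\langle F_ig_i,F'_jh_j\rangle,\qquad\|F_i\|,\|F'_j\|\le C,\qquad\|F_i^TF'_j\|_F\le C(\zeta+\varsigma)\sqrt n.$$

Finally, with $B_{ij}=\omega_{ij}/\mathbf p_{ij}-1$,

$$\widehat X-\overline X=B\circ(\overline X-H)+\omega\circ e/\mathbf p.$$

Apply Lemma A.6 on each of the $\ell^2$ blocks, and (F1) to the last term. The norm is at most $C(\zeta+\varsigma+\lambda)^{1/5}$ w.h.p. Choose $\zeta$ first, then the schedule, then $\lambda$ and $\varsigma$, and finally $\delta$ by Lemma A.1. ∎

### A.5. Proof of Theorem 4

Let $G=(g_{kj})$ be an $m\times m'$ standard Gaussian matrix. We work with vector-valued polynomials in its entries, with the $L^2$ norm.

Write $\partial_{kj}$ for differentiation in $g_{kj}$. Its adjoint is $\partial_{kj}^*=g_{kj}-\partial_{kj}$. Multiplication by $G$ splits as $G=\mathsf C+\mathsf D$, where

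$$\mathsf C=\sum_{k,j}\partial_{kj}^*\,e_ke_j^T,\qquad\mathsf D=\sum_{k,j}\partial_{kj}\,e_ke_j^T.$$

The operators $\mathsf C,\mathsf D^*$ *raise* the Hermite degree by one, and $\mathsf C^*,\mathsf D$ *lower* it by one. We allow the coordinates of our vectors to lie in any finite-dimensional Euclidean space $\mathcal K$.

**Lemma A.8.** *(a) Let $A=\operatorname{diag}(A_1,\dots,A_{m'})$, where the $A_j$ are deterministic operators on $\mathcal K$. On polynomials of degree at most $q$,*

$$\Big\|\mathsf DA\mathsf D^*-I\otimes\sum_jA_j\Big\|\le q\|A\|,\qquad\|\mathsf C^*\mathsf C-mI\|\le q.\tag{A.12}$$

*(b) Let $S$ be a symmetric $N_0\times N_0$ matrix of polynomials of degree at most $l$. Suppose $|\mathbb E\langle F,SF\rangle|\le\gamma\,\mathbb E\|F\|^2$ for all $F$ of degree at most $q$. Then, for $t>1$,*

$$\mathbb P(\|S\|>t\gamma)\le N_0\,t^{-2\lfloor q/l\rfloor}.$$

*Proof.* (a) By the relation $\partial_{kj}\partial_{k'j}^*=\delta_{kk'}+\partial_{k'j}^*\partial_{kj}$, the first difference has bilinear form

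$$\sum_{k,k',j}\mathbb E\langle\partial_{k'j}F_k,\ A_j\,\partial_{kj}F'_{k'}\rangle.$$

By Cauchy–Schwarz, this is at most $\|A\|\,\|\nabla F\|_{L^2}\|\nabla F'\|_{L^2}$ in absolute value. The Hermite expansion gives $\|\nabla F\|_{L^2}^2\le q\|F\|_{L^2}^2$. Since the operator preserves degree, the first bound follows. The second is the first applied to $G^T$, with $A=I$.

(b) Let $S_q$ be the compression of multiplication by $S$ to degree at most $q$. Then $\|S_q\|\le\gamma$. For a constant vector $x$ and $j=\lfloor q/l\rfloor$, we have $S^jx=S_q^jx$. Summing over a basis gives $\mathbb E\operatorname{tr}S^{2j}\le N_0\gamma^{2j}$. Apply Markov's inequality. ∎

**Lemma A.9.** *Let $\mathcal E_1,\dots,\mathcal E_{n_1}\subset\mathbb R^{n_2}$ be fixed subspaces with orthogonal projections $P_i$. Let $G$ be an $m\times n_1$ standard Gaussian matrix with $m\ge cn$. Suppose that, for a constant $\eta>0$,*

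$$\Big\|\sum_iP_i\Big\|\le(1-\eta)m.$$

*Then w.h.p. $\|GM\|_F\ge c(\eta)\sqrt m\,\|M\|_F$ for every matrix $M$ whose $i$th row lies in $\mathcal E_i$ for all $i$.*

*Proof.* Take $\mathcal K=\mathbb R^{n_2}$, $A=\operatorname{diag}(P_i)$, and $q=\lfloor\sqrt n\rfloor$. By (A.12), $\|A\mathsf D^*\|^2\le(1-\eta)m+q$ on degree at most $q$. By duality, the same bound holds for $\|\mathsf DA\|^2$.

Let $F$ have degree at most $q$ and take values in the range of $A$. Since $GF=\mathsf CF+\mathsf DAF$, we get

$$s_-\|F\|_{L^2}\le\|GF\|_{L^2}\le s_+\|F\|_{L^2},\qquad s_\pm=\sqrt{m\pm q}\pm\sqrt{(1-\eta)m+q}.$$

Both $s_\pm$ are positive and of order $\sqrt m$. Apply Lemma A.8(b) on the range of $A$, with

$$S=s_+^2I-A(G^TG\otimes I)A,\qquad\gamma=s_+^2-s_-^2.$$

It gives $\|S\|\le s_+^2-s_-^2/2$ with probability at least $1-n_1n_2e^{-c\sqrt n}$. On this event, $\|GM\|_F^2\ge s_-^2\|M\|_F^2/2$. ∎

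The next lemma verifies the hypothesis of Lemma A.9. Let $Q$ be the projection onto $\ker R$.

**Lemma A.10.** *Let $E$ be a fixed set of positions in an $m\times n_2$ array, with $cn\le m\le Cn$ and row sets $E_i$. Let $\kappa\in(0,1)$ satisfy $(1-\kappa)n_2\ge r+cn$, and put $B_{ij}=1_E(i,j)-\kappa$. Suppose that $\|B\|$ and the absolute values of all row sums and column sums of $B$ are at most $\lambda n$. Let $P_i$ project onto $Q\,\mathbb R^{E_i}$. For every $\zeta>0$, if $\lambda$ is small enough, then w.h.p.*

$$\|Qx\|\ge c'\|x\|\quad\text{for all }i\text{ and }x\in\mathbb R^{E_i},\qquad\Big\|\sum_iP_i\Big\|\le\frac{|E|}{n_2-r}+\zeta n.\tag{A.13}$$

*Here $c'>0$ does not depend on $\zeta$ or $\lambda$.*

*Proof.* Write $x=Qx+R^Tz$. If $x$ vanishes outside $E_i$, then $\|R_{E_i^c}^Tz\|\le\|Qx\|$. By (F1), w.h.p. this gives $\|z\|\le C\|Qx\|$ for all $i$. The first claim follows.

*Step 1: alternating products.* Apply the splitting above to $G=\sqrt nR$, and put $\mathsf c=\mathsf C/\sqrt n$ and $\mathsf d=\mathsf D/\sqrt n$. All operator bounds in this step are on polynomials of degree $O(\sqrt n)$. By (A.12), these operators are bounded, and

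$$\mathsf c^*\mathsf c=(r/n)I+o(1),\qquad\mathsf d\mathsf d^*=(n_2/n)I+o(1).$$

Let $f$ be a fixed polynomial. Expand $f(R^TR)$ using $R^TR=(\mathsf c^*+\mathsf d^*)(\mathsf c+\mathsf d)$, and repeatedly replace the two products above by scalars. Up to $o(1)$, the result is $\gamma_fI$ plus a bounded combination of nonempty *ordered* products. In an ordered product, every raising factor stands to the left of every lowering factor.

Let $B_i$ be the diagonal matrix formed from row $i$ of $B$, and put $f_0=f(R^TR)-\gamma_fI$. We claim that, for fixed $s\ge0$, w.h.p.

$$\Big\|\frac1m\sum_iB_i(f_0B_i)^s\Big\|\le C_{f,s}\,\lambda.\tag{A.14}$$

For $s=0$, this is the hypothesis on column sums.

For $s\ge1$, take $\mathcal K=\mathbb R^m$. Let $\mathcal B$ be entrywise multiplication by $B$ on $\mathbb R^{n_2}\otimes\mathcal K$, and let $\mathcal Jy=y\otimes\mathbf 1/\sqrt m$. The matrix in (A.14) is $\mathcal J^*\mathcal B(f_0\mathcal B)^s\mathcal J$.

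Both $\mathcal B$ and $\mathcal B\mathcal J\mathcal J^*\mathcal B$ are block diagonal in the column index. Their blocks sum, respectively, to the diagonal matrix of row sums of $B$ and to $BB^T/m$. Thus (A.12) gives

$$\|\mathsf d\mathcal B\mathsf d^*\|,\quad\|\mathsf d\mathcal B\mathcal J\|,\quad\|\mathcal J^*\mathcal B\mathsf d^*\|\ \le\ C\lambda+o(1).\tag{A.15}$$

Consider $\mathcal J^*\mathcal Bw_1\mathcal B\cdots w_s\mathcal B\mathcal J$, where the $w_j$ are nonempty ordered products. If $w_j$ does not begin with $\mathsf d^*$, then it begins with $\mathsf c^*$. In that case all its factors are lowering, and it ends with $\mathsf d$.

If no $w_j$ begins with $\mathsf d^*$, the whole product therefore ends with $\mathsf d\mathcal B\mathcal J$. Otherwise, the first $w_j$ that begins with $\mathsf d^*$ produces $\mathcal J^*\mathcal B\mathsf d^*$ or $\mathsf d\mathcal B\mathsf d^*$. In every case, a factor from (A.15) occurs.

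So multiplication by the matrix $S_0$ in (A.14) has norm at most $C_{f,s}\lambda+o(1)$ on degree at most $\sqrt n$. Lemma A.8(b), applied to $S_0^TS_0$, proves (A.14).

*Step 2: the projections.* Put $D_i=B_i+\kappa I$, the coordinate projection onto $E_i$. By the first claim, the nonzero eigenvalues of $QD_iQ$ lie in $[c'^2,1]$. Hence

$$\|P_i-Q+(Q-QD_iQ)^l\|\le(1-c'^2)^l.\tag{A.16}$$

Fix $\zeta'>0$, and choose $l$ so that the right side is below $\zeta'$.

By (F1), $f(R^TR)$ approximates $Q$ in operator norm as closely as we wish, w.h.p., if $f(x)=(1-x/C)^{l'}$ and $l'$ is large. Nonempty ordered products have mean zero when applied to constant vectors. Thus $\gamma_f=\mathbb Ef(R^TR)_{11}+o(1)$, and $|\gamma_f|\le2$ for large $n$. Put $Q_0=Q-\gamma_fI$.

We have $Q_0^2\in\operatorname{span}(I,Q_0)$ and $B_i^2\in\operatorname{span}(I,B_i)$. So $Q-(Q-QD_iQ)^l$ is a combination of alternating products of $Q_0$ and $B_i$. The coefficients are independent of $i$ and bounded in terms of $l$ alone.

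Choose $l'$ large and then $\lambda$ small. By (A.14), the products containing $B_i$ contribute at most $\zeta'$ to the average over $i$. Thus $m^{-1}\sum_iP_i$ is within $2\zeta'$ of $\operatorname{span}(I,Q)$. Multiplying by $Q$ on both sides shows that it is within $2\zeta'$ of a multiple of $Q$. Since $\sum_i\operatorname{tr}P_i=|E|$ and $\operatorname{tr}Q=n_2-r$, taking traces proves (A.13). ∎

*Proof of Theorem 4.* By Lemma A.1, fix $\omega\le1_\Omega$ with $\|\omega-\mathbf p\|\le\lambda n$.

At most $C\lambda n$ rows of $\omega-\mathbf p$ have a sum exceeding $\sqrt\lambda\,n$ in absolute value. The same holds for its column sums within each row group. Delete these rows and columns, and call the remaining rectangle $I\times J$. On it, all these sums are at most $C\sqrt\lambda\,n$ in absolute value.

We first work on $I\times J$. Let $E$ be the set where $\omega=0$. Let $P$ and $Q$ project onto $\ker L_I^T$ and $\ker R_J$, which have dimensions $m_1=|I|-r$ and $m_2=|J|-r$. The projection onto the normal space at $L_IR_J$ is $M\mapsto PMQ$.

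For small $\lambda$, the second inequality in (3) gives $|E|\le m_1m_2-cn^2$. Apply Lemma A.10 to each group, with $\kappa=1-p_k$, and add the results. This gives $\|\sum_iP_i\|\le(1-\eta)m_1$ for a constant $\eta>0$.

The range of $P$ is uniformly distributed and independent of $R$. We may realize it as the row space of an independent $m_1\times|I|$ Gaussian matrix $G$. If $M$ is supported on $E$, then row $i$ of $MQ$ lies in the range of $P_i$. By Lemma A.9, (F1), and (A.13), w.h.p. all such $M$ satisfy

$$\|PMQ\|_F\ge\frac{\|GMQ\|_F}{\|G\|}\ge c\|MQ\|_F\ge c''\|M\|_F.$$

Thus the smallest angle between the tangent space and the matrices supported on $E$ is bounded below. This is (10) for the submatrix.

Now take $M=LF+F'R\in T$. Replacing $(F,F')$ by $(F+AR,F'-LA)$ for a suitable $A$, we may assume $L_I^TF'_I=0$. The two summands of $M_{I,J}$ are then orthogonal. Hence

$$\|F_J\|_F+\|F'_I\|_F\le C\|M_{I,J}\|_F\le C\|\mathscr P_\Omega M\|_F.$$

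A deleted row $i$ has at least $r+\varepsilon n/2$ observed entries in $J$. By (F1), w.h.p. for all such rows,

$$\|F'_i\|\le C\big(\|(\mathscr P_\Omega M)_i\|+\|L_iF_J\|\big).$$

Squaring and summing gives $\|F'\|_F\le C\|\mathscr P_\Omega M\|_F$. The same argument for the deleted columns bounds $\|F\|_F$. This proves (10). ∎

### A.6. Proofs of the Remaining Results

We use a standard curvature bound (compare [20]). Let $X,X'$ have rank $r$. Let $P,Q$ project onto the orthogonal complements of the column space and row space of $X$. Then $PX'Q=P(X'-X)X'^+(X'-X)Q$, where $+$ denotes the pseudoinverse. Hence

$$\|\mathscr P_{T_X^\perp}(X'-X)\|_F\le\frac{\|X'-X\|}{\sigma_r(X')}\,\|X'-X\|_F.\tag{A.17}$$

*Proof of Theorems 2 and 3.* By (F1) and Theorem 4, w.h.p.

$$\sigma_r(\overline X)\ge\sigma_0>0,\qquad\|\mathscr P_{\Omega^c}\mathscr P_T\|\le\theta_0<1,$$

for constants $\sigma_0,\theta_0$. Choose $\mu$ so small that $\kappa=8\mu/\sigma_0$ satisfies $\kappa<1$ and

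$$\theta:=\frac{\theta_0+\kappa}{\sqrt{1-\kappa^2}}<1.$$

Make the remaining choices by Lemma A.7, decreasing $\delta$ if necessary. Then w.h.p. $\overline X$ lies in the convex set $\mathcal C=\{W:\|W-\widehat X\|\le\mu\}$.

Let $W\in\mathcal C$ and $X=\mathscr H_r(W)$. Weyl's inequality gives $\|X-\overline X\|\le4\mu$ and $\sigma_r(X)\ge\sigma_0/2$. By (A.17), the components of $X-\overline X$ normal to $T$ and to $T_X$ both have norm at most $\kappa\|X-\overline X\|_F$. Since $W-X\perp T_X$,

$$\|W-\overline X\|_F\ge\|\mathscr P_{T_X}(X-\overline X)\|_F\ge\sqrt{1-\kappa^2}\,\|X-\overline X\|_F.\tag{A.18}$$

The matrix $W^{(m+1)}$ is the Frobenius projection onto $\mathcal C$ of

$$\overline X+\mathscr P_{\Omega^c}(X^{(m)}-\overline X)+e.$$

This projection is nonexpansive, so

$$\|W^{(m+1)}-\overline X\|_F\le(\theta_0+\kappa)\|X^{(m)}-\overline X\|_F+\|e\|_F.$$

Together with (A.18), this gives

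$$\|X^{(m+1)}-\overline X\|_F\le\theta\|X^{(m)}-\overline X\|_F+C\|e\|_F.$$

Finally, $\|X^{(0)}-\overline X\|_F\le4\mu\sqrt{2r}\le\|\overline X\|_F$. Summing the geometric series proves (9). The case $e=0$ is (8). ∎

*Proof of Corollary 1.* Let $t=\|X-\overline X\|_F\le c/\sqrt r$. In the singular bases of $X$, the matrix $W$ has a zero lower right block and differs from $X$ by at most $t$. Taking the Schur complement gives $\sigma_{r+1}(W)\le Ct^2$, while $\sigma_r(W)\ge\sigma_0/2$. The next iterate therefore has rank $r$ and lies within $C\sqrt r\,t^2$ of $\mathscr H_r(W)$ in Frobenius norm. Moreover,

$$W-\overline X=\mathscr P_{T_X}\mathscr P_{\Omega^c}(X-\overline X)+\mathscr P_{T_X^\perp}(X-\overline X).$$

By (A.17) and the argument for (A.18), the next error is at most $(\theta_0+C\sqrt r\,t)\,t$. This is a contraction when $c$ is small. ∎

*Proof of Theorem 1.* By conditioning on its random seed, we may assume that the decoder is deterministic.

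Suppose $|\Omega|<d$. The law of $\overline X$ has a density on the rank-$r$ manifold. Outside a null set, the analytic map $\mathscr P_\Omega$ on this manifold has locally constant rank below $d$. In suitable local coordinates, it is therefore a projection with fibers of positive dimension. The set on which the decoder succeeds meets each fiber in at most one point. By Fubini's theorem, it is null.

Suppose instead that row $i$ has fewer than $r$ observations. Condition on $R$, the other rows of $L$, and the data. Then $L_i$ is a nondegenerate Gaussian on an affine space of positive dimension. Since $R$ has full row rank, the conditional law of $L_iR$ has no atoms. Columns are treated in the same way. ∎
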